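\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{abstract}
We study how many states each subsystem needs in a compositional abstraction of a stochastic network by finite Markov decision processes. The network has $N$ subsystems of dimension at most $n$ with bounded state sets. Each satisfies a strict incremental dissipation inequality with quadratic storage, for every value of the noise and with uniform constants, and the coupling satisfies the usual matrix inequality of dissipativity theory. Existing dissipativity-based bounds need order $N^{n/2}$ states per subsystem to make every subsystem accurate. We consider policies that read the abstract outputs, which approximate the whole concrete state, but not the rest of the abstract state. For these policies we reduce the number to $N^{n/(2s)}$, up to logarithms, if the dynamics have H\"older smoothness $s\ge1$, and to a power of $\log N$ if they are uniformly analytic. The horizon and the failure probability enter only through logarithms. No small-gain condition, sparsity or nondegeneracy of the noise is required. In the worst case, these sizes are optimal up to logarithms among abstractions with independent local noises, fixed initial states and unchanged inputs. In the same class, order $N^{n/2}$ is necessary if policies may read the entire abstract state.
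\end{abstract}

\title[Finite MDPs of Nearly Optimal Local Size]{From Pathwise Dissipativity to Finite Markov Decision Processes of Nearly Optimal Local Size under Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A finite Markov decision process (MDP) that tracks a stochastic control system can replace it when logical specifications are checked or controllers are designed \cite{APLS08}. For a large network, the abstraction has to be built one subsystem at a time. This is of most use when the local models stay small as the network grows.

Dissipativity theory \cite{AMP16} was applied to compositional abstraction in \cite{ZA18}. Lavaei, Soudjani and Zamani \cite{LSZ18} used it to compose finite MDPs. Their main theorem shows that, under a matrix inequality on the coupling, local storage functions add up to a simulation function of the network. The local errors add up as well. Consider $N$ subsystems of dimension $n$ with quadratic storage. To obtain precision $\varepsilon$ on a horizon $T_d$ with failure probability $\eta$, their bound asks for order $(NT_d/(\eta\varepsilon^2))^{n/2}$ states in each subsystem. If the dissipation inequality holds for every value of the noise, their construction needs only order $(\sqrt N/\varepsilon)^n$ states (Remark~\ref{rem:base}). Both estimates control the Euclidean norm of the whole error, and they do not improve when one only asks each subsystem to be accurate.

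Several other composition rules are available. Dynamic Bayesian networks are used in \cite{SAM15}, under regularity assumptions on the transition densities. The dissipation inequality is relaxed to several steps in \cite{LSZ20b}, and probabilistic relations are composed in \cite{LSZ21}; in both, errors still accumulate over the subsystems. A bound independent of $N$ is stated in \cite{LSZ20a} under a max-type small-gain condition, whereas the gains of a dissipative network can grow like $\sqrt N$ (Section~\ref{sec:case}). Recent work treats moment bounds for deterministic abstractions of stochastic networks \cite{SSS26}, factored interval abstractions \cite{NMSA26}, and lower bounds for partitions of a single deterministic system \cite{DG25}. We know of no published bound below order $N^{n/2}$ for general nonlinear dissipative networks.

In this paper we keep the matrix inequality of \cite{LSZ18} and change the finite MDPs. We assume quadratic storage functions, a dissipation inequality for every value of the noise, and constants that are uniform over the subsystems. For dynamics of smoothness $s\ge1$, Theorem~\ref{thm:main} makes all subsystems $\varepsilon$-accurate simultaneously with
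\[
\max\big\{1/\varepsilon,\ (\sqrt N/\varepsilon)^{1/s}\big\}^{n}\cdot\operatorname{polylog}(NT_d/\eta)
\]
states each. For uniformly analytic dynamics, $\varepsilon^{-n}\operatorname{polylog}(NT_d/\eta)$ states suffice. The guarantee holds for every policy that uses only the abstract outputs and past inputs. Thus our hypotheses are stronger than the general ones of \cite{LSZ18}, the error is measured per subsystem, and the class of policies is smaller. Theorem~\ref{thm:lower} gives matching lower bounds, up to logarithms, for abstractions with independent local noises, fixed initial states and unchanged inputs. It also shows that, in this class, the exponent $n/2$ cannot be improved without restricting the policies.

The difficulty is that a row of the coupling matrix with unit norm can amplify $N$ aligned errors by $\sqrt N$. Centring the errors is not enough, since a nonlinear map turns a centred error into a bias. We therefore control the whole law of the error. The abstract state is kept close, in total variation, to a quantized observation of a reference trajectory in white Gaussian noise. The local dissipation inequality lets each subsystem preserve this form, and the matrix inequality lets the interconnection preserve it.

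The proof borrows several ideas. Preserving a conditional law is the intertwining of Rogers and Pitman \cite{RP81}. Lemma~\ref{lem:normal} is a version of the classical scattering transformation \cite{AS89}, and Lemma~\ref{lem:lattice} is a case of the convolution estimates for lattice Gaussians \cite{Pei10}. Linear transformations of an unknown Gaussian mean were studied in \cite{HT74}, and imaginary noise is a known device for removing bias \cite{SC95}. Closest to our Lemma~\ref{lem:kernel} is the work of Lou, Bresler and Pananjady \cite{LBP25}, who transform a scalar Gaussian mean nonlinearly by correcting a signed kernel. Their reduction gives up a polylogarithmic factor in the signal-to-noise ratio, which a feedback loop cannot afford at every step. Lemma~\ref{lem:kernel} keeps the noise level unchanged for multivariate analytic maps of any gain below one and small curvature.

\section{Discrete-Time Stochastic Control Systems}

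\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$ and for the induced operator norms, and $[x;y]$ for a stacked vector. The total variation norm $\|\cdot\|_1$ of a signed measure is its total absolute mass. Stochastic kernels do not increase it, and the distance between two product laws is at most the sum of the distances between their factors. Kernels are composed from left to right: $KK'(x)$ is the law obtained from $x$ by applying $K$ and then $K'$. The kernel $G_t$ sends $x$ to $\mathcal N(x,t^2I)$, in any dimension.

For $\zeta\in\mathbb C^d$ let $\phi(\zeta)=(2\pi)^{-d/2}e^{-\zeta^T\zeta/2}$. Then
\begin{equation}\label{eq:phi}
|\phi(\zeta)|=\phi(\re\zeta)\,e^{\|\im\zeta\|^2/2},\qquad \int_{\R^d}\phi(y-\zeta)\,dy=1.
\end{equation}

\subsection{Interconnected Systems}
The network $\Sigma$ consists of the subsystems
\begin{equation}\label{eq:sys}
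x_i(k+1)=f_i(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)),\qquad y_{2i}=C_{2i}x_i,\qquad i=1,\dots,N,
\end{equation}
coupled by $w=My_2$. Here $x_i\in\R^{n_i}$ is the state, $w_i\in\R^{p_i}$ the internal input and $y_{2i}\in\R^{q_i}$ the internal output. The external output is the whole state $x_i$. The external input $\nu_i$ lies in a finite set $U_i$, whose size will play no role. The noises $\varsigma_i(k)$ are independent over $i$ and $k$ and identically distributed in $k$; they may be degenerate. The maps $f_i$ are measurable and defined for all $x_i$ and $w_i$.

We are given bounded sets $X_i$ and $W_i$ such that $M\prod_iC_{2i}X_i\subseteq\prod_iW_i$, and such that $f_i$ takes values in $X_i$ whenever $x_i\in X_i$ and $w_i\in W_i$. The initial state $x(0)\in X:=\prod_iX_i$ is fixed. Remark~\ref{rem:exit} treats the case where $X$ is not invariant.

\subsection{Finite Markov Decision Processes}
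\begin{definition}\label{def:abs}
A \emph{finite abstraction} of $\Sigma$ consists of finite sets $\hat X_i$, fixed initial states $\hat x_i(0)$, output maps $\hat y_{1i}=\hat h_{1i}(\hat x_i)\in\R^{n_i}$ and $\hat y_{2i}=\hat h_{2i}(\hat x_i)$, a matrix $\hat M$, and measurable updates
\[
\hat x_i(k+1)=\hat f_i(\hat x_i(k),\nu_i(k),\hat w_i(k),\varsigma_i(k),\vartheta_i(k))\in\hat X_i,\qquad \hat w=\hat M\hat y_2 .
\]
The $\vartheta_i(k)$ are independent uniform random variables, independent of $\varsigma$.
\end{definition}
Averaging over $(\varsigma_i,\vartheta_i)$ gives the transition probabilities of the $i$th finite MDP. As in \cite{LSZ18}, the two networks share the noise $\varsigma$.

An \emph{output-feedback policy} draws $\nu(k)$ from a distribution depending on $\hat y_1(0),\dots,\hat y_1(k)$ and on the past inputs. Open-loop sequences and look-up tables on $\hat y_1$ are examples. A \emph{Markov state-feedback policy} draws $\nu(k)$ from a distribution depending on $k$ and $\hat x(k)$. In both cases the same input is applied to $\Sigma$. We seek the guarantee
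\begin{equation}\label{eq:goal}
\PP\Big\{\max_{0\le k\le T_d}\ \max_{i}\|x_i(k)-\hat y_{1i}(k)\|>\varepsilon\Big\}\le\eta .
\end{equation}

\section{Storage Functions and Gaussian Kernels}

\subsection{Storage Functions}
Fix $\kappa\in(0,1)$, $\beta\ge1$, and bounds $n_i\le n$, $p_i\le p$, $q_i\le q$.

\begin{assumption}\label{as:diss}
There are symmetric matrices $P_i$ and $\bar X_i=\left[\begin{smallmatrix}\bar X_i^{11}&\bar X_i^{12}\\ \bar X_i^{21}&\bar X_i^{22}\end{smallmatrix}\right]$ with
\[
\beta^{-1}I\preceq P_i\preceq\beta I,\qquad \bar X_i^{11}\succeq\beta^{-1}I,\qquad \|\bar X_i\|,\ \|C_{2i}\|,\ \diam X_i\le\beta,
\]
such that the supply rates $\mathsf s_i(w,y)=[w;y]^T\bar X_i[w;y]$ have two properties. First, for all $x,x'\in\R^{n_i}$, $w,w'\in\R^{p_i}$ and all $\nu,\varsigma$, the difference $\Delta f=f_i(x,\nu,w,\varsigma)-f_i(x',\nu,w',\varsigma)$ satisfies
\begin{equation}\label{eq:diss}
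\Delta f^TP_i\,\Delta f\le(1-\kappa)(x-x')^TP_i(x-x')+\mathsf s_i\big(w-w',C_{2i}(x-x')\big).
\end{equation}
Second,
\begin{equation}\label{eq:lmi}
\sum_{i=1}^N\mathsf s_i\big((My)_i,y_i\big)\le0\qquad\text{for all }y=[y_1;\dots;y_N].
\end{equation}
\end{assumption}

\begin{remark}
Condition \eqref{eq:lmi} is the matrix inequality $[M;I]^T\bar X_{cmp}[M;I]\preceq0$ of \cite{LSZ18}, with the weights absorbed into $P_i$ and $\bar X_i$. Condition \eqref{eq:diss} is their incremental passivability inequality, with quadratic storage, a linear decay rate and the local feedback absorbed into $f_i$. They impose it in expectation. For additive noise the two versions coincide, because the noise cancels in $\Delta f$.
\end{remark}

\begin{assumption}\label{as:smooth}
One of the following holds for all the maps $(x,w)\mapsto f_i(x,\nu,w,\varsigma)$.
\begin{itemize}
\item \emph{Smoothness $s\in[1,\infty)$.} Write $s=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. The derivative of order $l$ exists and is $\alpha$-H\"older with constant $\beta$.
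\item \emph{Uniform analyticity, written $s=\omega$.} The map extends holomorphically to $\|\im[x;w]\|<1/\beta$, and its second derivative is bounded there by $\beta$. We set $1/\omega:=0$.
\end{itemize}
\end{assumption}

From now on, $c$ and $C$ denote positive constants that depend only on $n,p,q,\kappa,\beta,s$ and may change from line to line. We put $\lambda=\sqrt{1-\kappa/4}$ and $c_0=\sqrt{\kappa/(4\beta)}$. The first lemma rewrites the network as a loop of Euclidean contractions.

\begin{lemma}\label{lem:normal}
Under Assumption~\ref{as:diss} there are linear maps
\[
E_ix_i=v_i=[z_i;b_i;0_{p_i};c_0x_i]\in\R^{d_i},\qquad (x_i,w_i)\mapsto u_i=[z_i;a_i]\in\R^{n_i+p_i},
\]
with $d_i=2n_i+p_i+q_i$, and a matrix $S$ with $\|S\|\le1$, such that:
\begin{enumerate}
\item[(i)] both maps have norm at most $C$, and the second has an inverse of norm at most $C$;
\item[(ii)] the map $F_i(u_i):=E_if_i(x_i,\nu,w_i,\varsigma)$ is $\lambda$-Lipschitz for every $\nu,\varsigma$;
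\item[(iii)] $w=My_2$ implies $a=Sb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
a_i=(\bar X_i^{11})^{1/2}w_i+(\bar X_i^{11})^{-1/2}\bar X_i^{12}y_{2i},\qquad R_i=\bar X_i^{21}(\bar X_i^{11})^{-1}\bar X_i^{12}-\bar X_i^{22}.
\]
Then $\mathsf s_i(w_i,y_{2i})=\|a_i\|^2-y_{2i}^TR_iy_{2i}$. Substituting $w=My_2$ gives $a=Dy_2$ for a matrix $D$, and \eqref{eq:lmi} says $D^TD\preceq R:=\mathsf{diag}(R_1,\dots,R_N)$. Hence $R\succeq0$ and $\ker R\subseteq\ker D$. With $\dagger$ denoting the pseudoinverse, $S=D(R^{1/2})^\dagger$ satisfies $\|S\|\le1$ and $SR^{1/2}=D$. This gives (iii) with $b_i=R_i^{1/2}C_{2i}x_i$.

The right side of \eqref{eq:diss} equals
\[
\Delta x^T\big((1-\kappa)P_i-C_{2i}^TR_iC_{2i}\big)\Delta x+\|\Delta a_i\|^2,
\]
where $\Delta$ denotes the difference between the two arguments. For any $\Delta x$ we can choose $\Delta w$ with $\Delta a_i=0$, so the matrix in this expression is positive semidefinite. Therefore
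\[
H_i:=(1-\kappa/2)P_i-C_{2i}^TR_iC_{2i}\succeq\kappa P_i/2 .
\]
Set $z_i=H_i^{1/2}x_i$. Then (i) holds, and $\Delta f^TP_i\Delta f\le\|\Delta u_i\|^2$. Finally, $E_i^TE_i=(1-\kappa/2)P_i+c_0^2I\preceq\lambda^2P_i$, which gives (ii).
\end{proof}

We suppress the dependence of $F_i$ on $(\nu_i,\varsigma_i)$. In the new coordinates the network is
\begin{equation}\label{eq:normal}
v_i(k+1)=F_i(u_i(k)),\qquad u_i=[z_i;(Sb)_i].
\end{equation}
The map $v\mapsto u$ has norm at most one, so each step of \eqref{eq:normal} is a $\lambda$-contraction.

\begin{remark}\label{rem:base}
The abstraction of \cite{LSZ18} rounds each successor within a cell of diameter $\delta$. This perturbs \eqref{eq:normal} by at most $C\sqrt N\delta$ per step, so the error never exceeds $C\sqrt N\delta/(1-\lambda)$. Thus $C(\sqrt N/\varepsilon)^n$ states per subsystem give \eqref{eq:goal} for all policies. This is the bound to be improved.
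\end{remark}

\subsection{Gaussian Kernels}
In this subsection $r\ge1$ is a parameter. Here and in Section~\ref{sec:main}, $\Err$ denotes any nonnegative quantity bounded by $Ce^{-cr^2}$. The next lemma turns one noisy observation of an unknown point $x$ into an equally noisy observation of $F(x)$. In it and in its proof, the constants depend only on $d,d',\bar\lambda$.

\begin{lemma}\label{lem:kernel}
Let $0<\bar\lambda<1$. There is $r_0=r_0(d,d',\bar\lambda)$ such that the following holds for $r\ge r_0$. Suppose that $F:\R^d\to\R^{d'}$ is $\bar\lambda$-Lipschitz and extends holomorphically to $\|\im\zeta\|<2r$, with $\|D^2F\|\le1/(100r^3)$ there. Then there is a stochastic kernel $K$ with
\[
\sup_{x\in\R^d}\|G_1K(x)-G_1(F(x))\|_1\le\Err .
\]
\end{lemma}
\begin{proof}
Put $\gamma=1-\bar\lambda^2$ and $\theta=\gamma^{3/2}/2$. For real $y$ and $z$ define
\begin{equation}\label{eq:signed}
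\mathsf k(y|z)=\int_{\xi\in\R^d,\ \|\xi\|\le r}\phi\big(y-F(z+\ii\xi)\big)\,\phi(\xi)\,d\xi .
\end{equation}
This is real, because $\xi\mapsto-\xi$ conjugates the integrand. We show that $\mathsf k$ performs the required transformation and is nearly a probability density.

Let $A=DF(z)$, so that $\|A\|\le\bar\lambda$. For complex $\xi$ with $\|\xi\|<2r$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
F(z+\ii\xi)=F(z)+\ii A\xi+\varrho(\xi),\qquad\|\varrho(\xi)\|\le1/(50r).
\end{equation}
For real $\xi$ with $\|\xi\|\le r$ it follows that $\|\im F(z+\ii\xi)\|^2\le\bar\lambda^2\|\xi\|^2+1$. By \eqref{eq:phi},
\begin{equation}\label{eq:abs}
\begin{gathered}
\big|\phi(y-F(z+\ii\xi))\big|\le2\phi\big(y-\re F(z+\ii\xi)\big)e^{\bar\lambda^2\|\xi\|^2/2},\\
\|\re F(z+\ii\xi)-F(z)\|\le1 .
\end{gathered}
\end{equation}

\emph{Step 1: the transformation.} Let $g,\xi$ be independent standard normal vectors in $\R^d$, and let $\zeta=g+\ii\xi$. Then
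\[
\int\mathsf k(y|z)\phi(z-x)\,dz=\EE\big[\phi(y-F(x+\zeta))\mathbf 1_{\|\xi\|\le r}\big].
\]
The law of $\zeta$ and the event $B=\{\|\zeta\|\le r\}$ are invariant under multiplication of $\zeta$ by complex numbers of modulus one. On $B$, the function $t\mapsto\phi(y-F(x+t\zeta))$ is holomorphic for $|t|<2$. By the mean value property, $B$ contributes exactly $\phi(y-F(x))\PP(B)$ to the expectation, and $\PP(B^c)\le\Err$. By \eqref{eq:abs}, the contribution of $B^c$ has $L^1(dy)$ norm at most
\[
2\,\EE\big[e^{\bar\lambda^2\|\xi\|^2/2}\mathbf 1_{B^c}\big]\le2e^{-\gamma r^2/4}\,\EE\,e^{\gamma\|g\|^2/4+(1/2-\gamma/4)\|\xi\|^2}\le\Err .
\]
Hence, uniformly in $x$,
\begin{equation}\label{eq:repro}
\int\Big|\int\mathsf k(y|z)\phi(z-x)\,dz-\phi(y-F(x))\Big|\,dy\le\Err .
\end{equation}

\emph{Step 2: mass and tail.} By \eqref{eq:phi}, $\int\mathsf k(y|z)\,dy=\PP\{\|\xi\|\le r\}$, which is within $\Err$ of one. By \eqref{eq:abs}, with $g'$ standard normal in $\R^{d'}$,
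\begin{equation}\label{eq:tail}
\int_{\|y-F(z)\|>\theta r}|\mathsf k(y|z)|\,dy\le2\,\PP\{\|g'\|>\theta r-1\}\,\EE\,e^{\bar\lambda^2\|\xi\|^2/2}\le\Err .
\end{equation}

\emph{Step 3: positivity.} Let $u=y-F(z)$ satisfy $\|u\|\le\theta r$. By \eqref{eq:taylor},
\[
\phi(y-F(z+\ii\xi))=\phi(u-\ii A\xi)\,e^{\Psi(\xi)},\qquad\Psi=(u-\ii A\xi)^T\varrho-\tfrac12\varrho^T\varrho .
\]
On the complex ball $\|\xi\|<2r$ the function $\Psi$ is holomorphic, and $|\Psi|\le3/50+1/5000<1/10$. Thus $|e^\Psi|\le2$ and $\re e^\Psi\ge1/2$.

Put $\Gamma=I-A^TA$ and $\mathsf m=\Gamma^{-1}A^Tu$. Then $\gamma I\preceq\Gamma\preceq I$ and $\|\mathsf m\|\le\sqrt\gamma\,r/2$. Completing the square shows that $\mathsf k(y|z)$ is a positive multiple of
\[
\int_{\|\xi\|\le r}\Phi(\xi)\,d\xi,\qquad\Phi(\xi)=\exp\big(-\tfrac12(\xi-\ii\mathsf m)^T\Gamma(\xi-\ii\mathsf m)+\Psi(\xi)\big).
\]
If $\mathsf m\ne0$, cut the real ball into chords parallel to $\mathsf m$, and shift each chord by $\ii\mathsf m$ using Cauchy's theorem. The rectangles swept out stay in $\|\xi\|<2r$. Their vertical sides consist of points $\xi+\ii t\mathsf m$ with $\xi$ real, $\|\xi\|=r$ and $0\le t\le1$. At such points
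\[
|\Phi(\xi+\ii t\mathsf m)|\le2\exp\big(-\tfrac12\gamma r^2+\tfrac12\|\mathsf m\|^2\big)\le2e^{-3\gamma r^2/8}.
\]
Integrating over the chords, we obtain
\[
\Big|\int_{\|\xi\|\le r}\Phi(\xi)\,d\xi-\int_{\|\xi\|\le r}e^{-\xi^T\Gamma\xi/2}e^{\Psi(\xi+\ii\mathsf m)}\,d\xi\Big|\le Cr^de^{-3\gamma r^2/8}.
\]
This also holds trivially for $\mathsf m=0$. The real part of the second integral is at least $\frac12\int_{\|\xi\|\le1}e^{-\|\xi\|^2/2}d\xi$. Hence $\mathsf k(y|z)>0$ for $r\ge r_0$.

\emph{Step 4: the kernel.} Let $K(z)$ have density proportional to $\mathsf k(y|z)\mathbf 1_{\|y-F(z)\|\le\theta r}$. Step~3 shows that this defines a probability measure. By Step~2, its density is within $\Err$ of $\mathsf k(\cdot|z)$ in $L^1$, uniformly in $z$. Now apply \eqref{eq:repro}.
\end{proof}

To obtain discrete states, we pass Gaussian noise through a lattice. Given $\tau>0$, put $\delta=\tau/r$. Let $Q$ be the kernel that sends $x\in\R^d$ to $j\in\delta\Z^d$ with probability proportional to $\phi((j-x)/\tau)$. Like $G_t$, it acts independently on the coordinates.

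\begin{lemma}\label{lem:lattice}
For every $d$ and $x\in\R^d$, $\|QG_\tau(x)-G_{\sqrt2\tau}(x)\|_1\le Cd\,e^{-\pi^2r^2}$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
It suffices to treat $d=1$ and $\tau=1$. Let $\phi_t$ be the density of $\mathcal N(0,t^2)$. For $t^2\ge1/2$, Poisson summation gives
\[
\Theta_t(x):=\delta\sum_{j\in\delta\Z}\phi_t(j-x)=\sum_{k\in\Z}e^{-2\pi^2t^2r^2k^2}\cos(2\pi krx)=1+O(e^{-\pi^2r^2}).
\]
We have $\phi_1(j-x)\phi_1(y-j)=\phi_{\sqrt2}(y-x)\,\phi_{1/\sqrt2}(j-\frac{x+y}2)$. So the density of $QG_1(x)$ at $y$ is $\phi_{\sqrt2}(y-x)\,\Theta_{1/\sqrt2}(\frac{x+y}2)/\Theta_1(x)$, and the claim follows.
\end{proof}

\section{Compositional Construction of Finite Markov Decision Processes}\label{sec:main}

Throughout this section Assumptions~\ref{as:diss} and~\ref{as:smooth} hold, $\varepsilon,\eta\in(0,1)$ and $T_d\ge1$. We put
\begin{equation}\label{eq:JL}
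J=\max\big\{1/\varepsilon,\ (\sqrt N/\varepsilon)^{1/s}\big\},\qquad L=\ln(3NT_d/\eta).
\end{equation}

\subsection{Construction of the Subsystems}
We first replace the maps $F_i$ by analytic ones. Let $\lambda'=(1+\lambda)/2$.

\begin{lemma}\label{lem:smooth}
For $0<h\le c$, each $F_i$ has a $\lambda'$-Lipschitz approximation $F_i^h$ with values in the range of $E_i$. It extends holomorphically to $\|\im\zeta\|<h$, with $\|D^2F_i^h\|\le C/h$ there. Moreover, $\sup\|F_i^h-F_i\|\le Ch^s$ for finite $s$, and $F_i^h=F_i$ for $s=\omega$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:normal}(i), $F_i$ inherits Assumption~\ref{as:smooth} with $C$ in place of $\beta$. This settles the case $s=\omega$.

For $s=l+\alpha$, let $\psi$ be $\phi$ times a polynomial of degree at most $l$, chosen so that $\int\psi=1$ and the moments of orders $1,\dots,l$ vanish. It exists because the Gram matrix of the monomials is invertible. Let $\psi_h(u)=h^{-(n_i+p_i)}\psi(u/h)$ and $F_i^h=F_i*\psi_h$. The values stay in the range of $E_i$, and Taylor's formula gives $\|F_i^h-F_i\|\le Ch^s$.

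If $s=1$, then $\psi=\phi\ge0$ and the Lipschitz constant does not increase. If $s>1$, Taylor's formula for $DF_i$ gives $\|DF_i^h-DF_i\|\le Ch^{s-1}\le\lambda'-\lambda$ for small $h$. Finally, $F_i^h$ is entire, since $\psi$ is entire with Gaussian decay in the real directions and $F_i$ grows at most linearly. We have $D^2F_i^h=DF_i*D\psi_h$, where $\|DF_i\|\le1$ almost everywhere and $\int\|D\psi_h(u+\ii\xi)\|\,du\le C/h$ for $\|\xi\|\le h$.
\end{proof}

The parameters of the construction are
\[
r=c_1\sqrt L,\quad h=c_2\Big(\frac{\varepsilon}{\sqrt N}\Big)^{1/s},\quad\sigma=\frac{c_3}{Jr^3},\quad\tau=c_4\sigma,\quad\delta=\frac\tau r,\quad\sigma_1^2=\sigma^2+4\tau^2 .
\]
The constants are chosen in the following order. Take $c_4\le1$ with $\bar\lambda:=\lambda'\sqrt{1+4c_4^2}<1$. Take $c_2$ so small that Lemma~\ref{lem:smooth} applies and
\begin{equation}\label{eq:h}
\sqrt N\,\sup\|F_i^h-F_i\|\le(1-\lambda)c_0\varepsilon/2 .
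\end{equation}
The map $\zeta\mapsto F_i^h(\sigma_1\zeta)/\sigma$ is $\bar\lambda$-Lipschitz. It is holomorphic for $\|\im\zeta\|<h/\sigma_1$, with second derivative at most $C\sigma/h$. Since $\sigma/h\le c_3/(c_2r^3)$, it meets the hypotheses on $F$ in Lemma~\ref{lem:kernel} when $c_3$ is small. We also take $c_3\le c_0/2$, so that $\sigma r\le c_0\varepsilon/2$. Finally, $c_1\ge\max\{1,r_0\}$ is large and will be fixed in the proof of Theorem~\ref{thm:main}. The constants in $\Err$ do not depend on it.

Rescaling Lemma~\ref{lem:kernel} gives kernels $K_i$ with
\begin{equation}\label{eq:K}
\sup_u\|G_{\sigma_1}K_i(u)-G_\sigma(F_i^h(u))\|_1\le\Err .
\end{equation}
They depend on $(\nu_i,\varsigma_i)$, measurably by the explicit formula \eqref{eq:signed}. Put $\Lambda=G_\sigma Q$.

\emph{States.} Let $X_i^+$ be the set of points within distance $1$ of $X_i$. Let $\hat X_i^0$ be the set of points of $\delta\Z^{d_i}$ within distance $\sigma r$ of $E_iX_i^+$. The state set is $\hat X_i=\hat X_i^0\cup\{\star_i\}$, where $\star_i$ is the initial state. Let $\hat W_i$ be the set of points of $\delta\Z^{p_i}$ within distance $2$ of the values that $a_i$ takes on $X_i\times W_i$.

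\emph{Outputs and coupling.} Split a lattice state as $\hat x_i=[\hat z_i;\hat b_i;\hat g_i;\hat o_i]$, following the four blocks of $v_i$. Define
\begin{equation}\label{eq:Mhat}
\hat y_{1i}=\hat o_i/c_0,\qquad\hat y_{2i}=[\hat b_i;\hat g_i],\qquad\hat M\hat y_2=S\hat b+(I-SS^T)^{1/2}\hat g .
\end{equation}
Then $\hat M\hat M^T=I$. The block $\hat g$ will carry pure noise, and it supplies the covariance needed to keep the errors in $\hat w$ white. At $\star_i$ we set $\hat y_{1i}=x_i(0)$ and $\hat y_{2i}=0$.

\emph{Transitions.} From a lattice state, subsystem $i$ uses its private randomness as follows.
\begin{enumerate}
\item Draw $\bar u_i=[\bar z_i;\bar w_i]$ from $G_\tau Q([\hat z_i;\hat w_i])$. Project $\bar w_i$ to a nearest point of $\hat W_i$.
\item Draw the next state from $G_\tau K_iQ(\bar u_i)$. Project it to a nearest point of $\hat X_i^0$.
\end{enumerate}
From $\star_i$, the next state is drawn from $\Lambda(F_i^h(u_i(0)))$ and projected in the same way. Here $u_i(0)$ is determined by $x(0)$.

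\subsection{The Interconnection}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumptions~\ref{as:diss} and~\ref{as:smooth}, and let $J$ and $L$ be as in \eqref{eq:JL}. The finite abstraction constructed above satisfies \eqref{eq:goal} for every output-feedback policy, and
\[
|\hat X_i|\le C\,J^n\,L^{3n+p+q}\qquad\text{for all }i.
\]
In particular, $|\hat X_i|\le C\varepsilon^{-n}L^{3n+p+q}$ if $s=\omega$. Each abstract subsystem uses its internal input only through a randomized quantizer with
\[
|\hat W_i|\le\big(C(1+\diam W_i)JL^2\big)^p
\]
values. The constant $C$ depends only on $n,p,q,\kappa,\beta,s$.
\end{theorem}
\begin{proof}
In Steps 1--4 we omit the projections, so that the abstract states range over whole lattices. The policy is extended arbitrarily to the additional outputs.

\emph{Step 1: a reference trajectory.} Let $\tilde v$ solve \eqref{eq:normal} with $F_i^h$ in place of $F_i$, with $\tilde v(0)=v(0)$, and with the same inputs and noises as $\Sigma$. Write $\tilde u_i=[\tilde z_i;(S\tilde b)_i]$. By Lemma~\ref{lem:normal} and \eqref{eq:h},
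\[
\|\tilde v(k+1)-v(k+1)\|\le\lambda\|\tilde v(k)-v(k)\|+(1-\lambda)c_0\varepsilon/2 .
\]
Hence, along every path and for all $k$,
\begin{equation}\label{eq:ref}
\|\tilde u(k)-u(k)\|\le\|\tilde v(k)-v(k)\|\le c_0\varepsilon/2 .
\end{equation}
Each $\tilde v_i(k)$ has the form $E_i\tilde x_i(k)$. Comparing the last blocks gives $\|\tilde x_i(k)-x_i(k)\|\le\varepsilon/2$, so $\tilde v_i(k)\in E_iX_i^+$.

\emph{Step 2: one transition.} Fix $\nu$, $\varsigma$ and a value $\tilde v$ of the reference state, and let $\tilde v^+$ be its successor. Suppose that $(\hat z,\hat b,\hat g)$ has law $\Lambda(\tilde z,\tilde b,0)$. Below, $\xi$ and $\xi'$ denote fresh standard normal vectors.

By Lemma~\ref{lem:lattice}, the law of $(\hat z,\hat b,\hat g)+\tau\xi'$ is within $N\Err$ of $G_t(\tilde z,\tilde b,0)$, where $t^2=\sigma^2+2\tau^2$. The linear map
\[
(z,b,g)\mapsto\big(z,\ Sb+(I-SS^T)^{1/2}g\big)
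\]
has orthonormal rows, so it sends standard normal vectors to standard normal vectors. Consequently the law of $(\hat z,\hat w)+\tau\xi$ is within $N\Err$ of $G_t(\tilde u)$. This is the joint law produced by the first kernel $G_\tau$ of the transitions.

The next two kernels are $QG_\tau$. A second use of Lemma~\ref{lem:lattice} gives
\begin{equation}\label{eq:ubar}
\big\|\operatorname{Law}(\bar u+\tau\xi)-G_{\sigma_1}(\tilde u)\big\|_1\le N\Err .
\end{equation}
The measure $G_{\sigma_1}(\tilde u)$ is a product over the subsystems, and the remaining kernels $K_iQ$ act independently. By \eqref{eq:K}, the next abstract state $\hat x^+$ satisfies
\begin{equation}\label{eq:step}
\big\|\operatorname{Law}(\hat x^+)-\Lambda(\tilde v^+)\big\|_1\le N\Err .
\end{equation}
These bounds are uniform in $\nu$, $\varsigma$ and $\tilde v$.

\emph{Step 3: the closed loop.} Let $\mathcal H_k=(\hat y_1(j),\nu(j),\varsigma(j))_{j<k}$. This history determines $x(k)$ and $\tilde v(k)$. The pair $(\mathcal H_k,\hat x(k))$ is a Markov chain. Denote its law by $\mu_k$ and its transition kernel by $\mathcal T_k$. Let $\mu_k^*$ be the law of this pair in an ideal loop with the same policy, in which each $\hat x(j)$, $j\ge1$, is drawn afresh from $\Lambda(\tilde v(j))$. The transition from the initial states gives $\mu_1=\mu_1^*$.

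Under $\mu_k^*$, the coordinates of $\hat x(k)$ are independent given $\mathcal H_k$. The policy reads only the block $\hat o(k)$ of $\hat x(k)$, and $\varsigma(k)$ is independent of everything drawn so far. So the remaining blocks still have law $\Lambda(\tilde z(k),\tilde b(k),0)$ given $\mathcal H_{k+1}$. Applying \eqref{eq:step} conditionally on $\mathcal H_{k+1}$ yields $\|\mu_k^*\mathcal T_k-\mu_{k+1}^*\|_1\le N\Err$, with one bound $\Err$ for all $k$. Since $\mu_{k+1}=\mu_k\mathcal T_k$, induction gives
\begin{equation}\label{eq:hybrid}
\|\mu_k-\mu_k^*\|_1\le kN\Err .
\end{equation}

\emph{Step 4: tails.} Suppose that $Z$ is a random vector of dimension at most $2n+p+q$, and that the law of $Z+\tau\xi$ is within $\Delta$ of $G_t(z)$ for some $t\le3\sigma$. The inequality $\|Z-z\|\le\|Z+\tau\xi-z\|+\tau\|\xi\|$ and Gaussian tail bounds give
\[
\PP\{\|Z-z\|>\sigma r\}\le\Delta+\Err .
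\]
Starting from $\mu_k^*$, this applies conditionally to $\hat x_i(k)$ by Lemma~\ref{lem:lattice}, and to $\bar u_i(k)$ by \eqref{eq:ubar}. Let $\mathcal G$ be the event that
\[
\|\hat x_i(k)-\tilde v_i(k)\|\le\sigma r\quad\text{and}\quad\|\bar u_i(k)-\tilde u_i(k)\|\le\sigma r
\]
for all $i$ and $1\le k\le T_d$. By \eqref{eq:hybrid} and a union bound,
\[
\PP(\mathcal G^c)\le CN^2T_d^2\,e^{-cc_1^2L}.
\]
Since $e^{-L}=\eta/(3NT_d)$, we can fix $c_1$ so that both this bound and the right side of \eqref{eq:hybrid}, for $k\le T_d$, are at most $\eta/2$.

\emph{Step 5: the finite model.} On $\mathcal G$, Step~1 shows that $\hat x_i(k)\in\hat X_i^0$ and $\bar w_i(k)\in\hat W_i$ for $1\le k\le T_d$. Run the models with and without projections on the same random variables. On $\mathcal G$ no projection moves a point, so the two closed loops coincide up to time $T_d$. On this event, the last block of the state and \eqref{eq:ref} give
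\[
\|\hat y_{1i}(k)-x_i(k)\|\le(\sigma r+c_0\varepsilon/2)/c_0\le\varepsilon .
\]
The error at time $0$ is zero. This proves \eqref{eq:goal}.

\emph{Step 6: counting.} The set $X_i^+$ is covered by $C(\sigma r)^{-n}\le CJ^nr^{2n}$ balls of radius $\sigma r$. Hence $\hat X_i^0$ is covered by as many balls of radius $C\sigma r$. Each of these contains at most $(C\sigma r/\delta)^{d_i}\le Cr^{2(2n+p+q)}$ lattice points. Since $r^2=c_1^2L$, the bound on $|\hat X_i|$ follows. The bound on $|\hat W_i|$ follows from Lemma~\ref{lem:normal}(i) and $1/\delta\le CJL^2$.
\end{proof}

For analytic subsystems, a policy can be transferred to $\Sigma$ without simulating the abstraction and without observing the noise.

\begin{corollary}
In Theorem~\ref{thm:main}, let $s=\omega$. Connect an output-feedback policy directly to $\Sigma$, giving it the readings $y(0)=x(0)$ and $y(k)=o(k)/c_0$ for $k\ge1$, where $o(k)$ is drawn afresh from $\Lambda(c_0x(k))$. The probability of any event for $(x(k),y(k))_{k\le T_d}$ in this loop is within $\eta$ of its probability for $(x(k),\hat y_1(k))_{k\le T_d}$ in the loop of Theorem~\ref{thm:main}.
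\end{corollary}
\begin{proof}
Here $\tilde v=v$, so the states and readings have the same law as in the ideal loop of Step~3. Combine \eqref{eq:hybrid} for $k=T_d$ with $\PP(\mathcal G^c)\le\eta/2$.
\end{proof}

\begin{remark}\label{rem:exit}
Invariance of $X$ was used only to show that the projections are inactive. Without it, for example under additive Gaussian noise, the same proof gives \eqref{eq:goal} with the maximum restricted to the times before $x$ first leaves $X$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} bounds the size of the local models, not the cost of synthesis. Optimizing over output-feedback policies is a partially observed problem. The matrix $\hat M$ may also be dense when $M$ is sparse.
\end{remark}

\section{Lower Bounds on the Number of States}

We now show that the exponents in Theorem~\ref{thm:main}, and its restriction on policies, are forced. The bounds concern all abstractions in the sense of Definition~\ref{def:abs}, with any coupling matrix. This class contains our construction and the rounding construction of Remark~\ref{rem:base}. It does not contain abstractions with common randomness or with interfaces that alter the input. Part (a) uses a dimension count familiar from the theory of widths \cite{Pin85}.

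\begin{theorem}\label{thm:lower}
Let $n,N\ge1$, $0<\varepsilon\le1/8$, $\eta<1/4$ and $T_d=3$. In each case below there is a noise-free network of $N+1$ subsystems that satisfies Assumptions~\ref{as:diss} and~\ref{as:smooth} with $p=q=1$, $\kappa=1/2$, $\beta=4\sqrt n$, and has the stated property. We write $m=\max_i|\hat X_i|$.
\begin{enumerate}
\item[(a)] For any given $s$, every finite abstraction satisfying \eqref{eq:goal} for all deterministic input sequences has $m\ge cJ^n$, with $J$ as in \eqref{eq:JL}. If $s=\omega$, it also has $m\ge c\ln^n(\sqrt N/\varepsilon)$.
\item[(b)] For $s=\omega$, every finite abstraction satisfying \eqref{eq:goal} for all Markov state-feedback policies has $m\ge c(\sqrt N/\varepsilon)^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The networks are stars. The leaves $j=1,\dots,N$ have $X_j=[-1,1]^n$, internal input zero and internal output $e_1^Tx_j$, where $e_1$ is the first unit vector. The external input of a leaf selects its update from a finite list of $\frac12$-Lipschitz maps that preserve $X_j$. The hub has $X_0=[-1,1]$, $y_{20}=x_0$, a single external input, and
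\[
x_0(k+1)=\tfrac12\sin w_0(k),\qquad w_0=N^{-1/2}\sum_{j=1}^Ne_1^Tx_j .
\]
All states start at zero. Since $\|M\|=1$, Assumption~\ref{as:diss} holds with $P_i=I$ and $\mathsf s_i(w,y)=(w^2-y^2)/4$.

Put $\rho=8\varepsilon/\sqrt N$ and $\mathsf P_\ell=\{0,1/\ell,\dots,(\ell-1)/\ell\}^n$. To \emph{load} a point $\mathsf p$ means to select the constant map with value $\mathsf p$. The abstract initial state is fixed, so the abstract internal inputs at time $0$ are fixed too. If leaf $j$ loads $\mathsf p_j$ at time $0$, the abstract states at time $1$ are therefore independent. The law $\pi_j(\cdot|\mathsf p_j)$ of $\hat x_j(1)$ depends only on $\mathsf p_j$, and the law of $\hat x_0(1)$ does not depend on the loaded points. We fix the inputs at time $2$ arbitrarily. The law of $\hat y_{10}(3)$ is then determined by the joint law of $(\hat x(1),\nu(1))$.

\emph{(a)} Allow the leaves to load the points of $\mathsf P_{\ell'}$, where $\ell'=\lfloor1/(3\varepsilon)\rfloor$. These points are more than $2\varepsilon$ apart, and each must be within $\varepsilon$ of an abstract output. So $m\ge(\ell')^n\ge c\varepsilon^{-n}$.

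For the dependence on $N$, let $\sinc t=\sin(\pi t)/(\pi t)$. For $\chi:\mathsf P_\ell\to\{-1,0,1\}$ put
\[
g_\chi(x)=\sum_{\mathsf p\in\mathsf P_\ell}\chi(\mathsf p)\prod_{t=1}^n\sinc^2\big(\ell(x_t-\mathsf p_t)\big).
\]
Then $g_\chi=\chi$ on $\mathsf P_\ell$. Parseval's identity gives $\sum_{k\in\Z}|\sinc(\zeta-k)|^2\le e^{2\pi|\im\zeta|}$, and hence
\[
|g_\chi(\zeta)|\le\exp\big(2\pi\sqrt n\,\ell\,\|\im\zeta\|\big).
\]
By Cauchy's estimates, the derivative of order $k\le l+1$ is at most $C\ell^k$ on $\R^n$. So the Lipschitz constant of $g_\chi$ and the H\"older constant in Assumption~\ref{as:smooth} are at most $C\ell^s$. Likewise, the first two derivatives are at most $Ce^{C\ell}$ on $\|\im\zeta\|<1$.

Let $\ell$ be the largest positive integer with $\rho C\ell^s\le1/2$, or with $\rho Ce^{C\ell}\le1/2$ if $s=\omega$. If there is none, then $\sqrt N/\varepsilon$ is bounded and the claims follow from $m\ge1$. Add the loads of $\mathsf P_\ell$ and the maps $x\mapsto\rho g_\chi(x)e_1$ to the list. All assumptions hold, and it suffices to prove $m\ge\ell^n$.

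Suppose that $m<\ell^n$. For each leaf $j$, the vectors $\pi_j(\cdot|\mathsf p)$, $\mathsf p\in\mathsf P_\ell$, are linearly dependent. The coefficients of a dependence sum to zero. Normalizing their positive and negative parts gives probability measures $\mu_j^+$ and $\mu_j^-$ on $\mathsf P_\ell$ that have disjoint supports and induce the same law of $\hat x_j(1)$. Choose $\chi_j$ equal to $\pm1$ on the support of $\mu_j^\pm$.

In experiment $\pm$, the leaves load independent points $\mathsf p_j\sim\mu_j^\pm$ at time $0$, and select $\rho g_{\chi_j}e_1$ at time $1$. The abstract output $\hat y_{10}(3)$ has the same law in both experiments. The concrete hub has $x_0(3)=\pm\frac12\sin8\varepsilon$, and $\frac12\sin8\varepsilon>\varepsilon$. In one experiment the error therefore exceeds $\varepsilon$ with probability at least $1/2$. By averaging, the same holds for some deterministic choice of the loaded points. This contradicts \eqref{eq:goal}.

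\emph{(b)} Let $\ell=\lfloor1/(8\sqrt n\rho)\rfloor$; again we may assume $\ell\ge1$. The list consists of the loads of $\mathsf P_\ell$ and, for $\mathsf p,\mathsf p'\in\mathsf P_\ell$, the affine maps
\[
A_{\mathsf p,\mathsf p'}(x)=\rho\,\frac{(\mathsf p-\mathsf p')^T(2x-\mathsf p-\mathsf p')}{\|\mathsf p-\mathsf p'\|^2}\,e_1\quad(\mathsf p\ne\mathsf p'),\qquad A_{\mathsf p,\mathsf p}=0 .
\]
Their Lipschitz constants are at most $2\rho\ell\le1/(4\sqrt n)$, and each vanishes at a point of the cube. So they preserve the cube, and all assumptions hold.

Suppose that $m\le\ell^n/8$. Let the leaves load independent uniform points $\mathsf p_j$ at time $0$. At time $1$, draw $\mathsf p_j'$ afresh from the conditional law $\bar\pi_j(\cdot|\hat x_j(1))$ of $\mathsf p_j$ given $\hat x_j(1)$. Then
\[
\PP\{\mathsf p_j=\mathsf p_j'\}=\sum_{\hat x\in\hat X_j}\sum_{\mathsf p}\ell^{-n}\pi_j(\hat x|\mathsf p)\,\bar\pi_j(\mathsf p|\hat x)\le m\ell^{-n}\le1/8 .
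\]
Let $Z$ be the fraction of leaves with $\mathsf p_j\ne\mathsf p_j'$. Markov's inequality gives $\PP\{Z<1/2\}\le1/4$.

At time $1$, leaf $j$ selects $A_{\mathsf p_j,\mathsf p_j'}$ in experiment $+$ and $A_{\mathsf p_j',\mathsf p_j}$ in experiment $-$. Given $\hat x(1)$, the vectors $(\mathsf p_j)_j$ and $(\mathsf p_j')_j$ are independent and identically distributed. So $(\hat x(1),\nu(1))$ has the same law in both experiments, and so does $\hat y_{10}(3)$. The concrete hub has $x_0(3)=\pm\frac12\sin(8\varepsilon Z)$, whose modulus exceeds $\varepsilon$ when $Z\ge1/2$.

One of the events $\{\hat y_{10}(3)\le0\}$ and $\{\hat y_{10}(3)\ge0\}$ has probability at least $1/2$. In the experiment with the opposite sign, the error exceeds $\varepsilon$ with probability at least $1/2-1/4>\eta$. By averaging, this remains true for some fixed values of the $\mathsf p_j$. With these values fixed, the experiment is a Markov state-feedback policy, which contradicts \eqref{eq:goal}. Hence $m>\ell^n/8$.
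\end{proof}

\begin{remark}
Together with Remark~\ref{rem:base}, part (b) determines the worst-case local size for state-feedback policies within Definition~\ref{def:abs}. It is of order $(\sqrt N/\varepsilon)^n$, however smooth the dynamics are. For output-feedback policies the corresponding size is $J^n$ up to a power of $L$. We have not determined the best such power.
\end{remark}

\section{Case Study}\label{sec:case}

Consider $N$ scalar subsystems with saturating interactions,
\[
x_i(k+1)=\tfrac14x_i(k)+\tfrac12\tanh w_i(k)+\nu_i(k)+\varsigma_i(k),\qquad w=Mx,
\]
where $M$ is any matrix with $\|M\|\le1$. The inputs and noises take values in $[-\frac18,\frac18]$, and the noise distributions are arbitrary. We may take $X_i=[-1,1]$ and $W_i=[-\sqrt N,\sqrt N]$. The Cauchy--Schwarz inequality gives
\[
|\Delta f|^2\le\tfrac34\big(\tfrac14|\Delta x|^2+\tfrac12|\Delta w|^2\big)=\tfrac9{16}|\Delta x|^2+\tfrac38\big(|\Delta w|^2-|\Delta x|^2\big).
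\]
So \eqref{eq:diss} holds with $P_i=1$, $\kappa=7/16$ and $\bar X_i=\frac38\mathsf{diag}(1,-1)$, and \eqref{eq:lmi} reduces to $M^TM\preceq I$. The function $\tanh$ is holomorphic with bounded derivatives on $|\im w|<1$. Hence Assumption~\ref{as:smooth} holds with $s=\omega$ and an absolute constant $\beta$.

Let $M$ be, for instance, a Hadamard matrix divided by $\sqrt N$. At the origin, the gain from any subsystem to any other is $1/(2\sqrt N)$. The matrix of these gains has spectral radius $(N-1)/(2\sqrt N)$, so the network is far from the small-gain regime for large $N$.

The error bound of \cite{LSZ18} certifies \eqref{eq:goal} with order $\varepsilon^{-1}\sqrt{NT_d/\eta}$ states per subsystem, and Remark~\ref{rem:base} lowers this to order $\varepsilon^{-1}\sqrt N$. For output-feedback policies, Theorem~\ref{thm:main} needs at most
\[
C\,\varepsilon^{-1}\ln^5(3NT_d/\eta)
\]
states per subsystem, with an absolute constant $C$. The comparison is asymptotic: the constants have not been optimized, and we claim no saving for networks of moderate size.

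\end{document}
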